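# How Large Must an Expectation Model Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

An expectation model loses nothing in planning if the value function is linear in an $m$-dimensional feature vector. A linear expectation model has $O(m^2)$ parameters, but it can give wrong values for policies other than the one that generated its data. The best non-linear expectation model corrects this, but it can be as large as the state space. In this paper, we determine how large a model has to be. For $A$ actions and discount factor $\gamma$, let $\alpha=\log A/\log(1/\gamma^2)$. We 1) show that any model from which all exactly linear value functions can be recovered needs $\tilde\Omega(m^{1+\max\{1,\alpha\}})$ bits, 2) construct an expectation model of this size, up to logarithmic factors, and 3) give a planning algorithm that uses it to evaluate every policy, with error at most $O(\log m)$ times the best uniform linear approximation error. A model about as small as a linear one therefore suffices if and only if $\gamma^2A\le1$.

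## 1 Introduction

One reason to learn a model of the world is that a single model can answer questions about many policies. For this to be useful, the model should be much smaller than the world. Expectation models are a natural candidate, since they output only an expected reward and an expected next feature vector. A small output, however, does not make the function that produces it small. How much must an agent store in order to evaluate a policy that is named later?

For one policy, a linear model is enough: planning with it gives the temporal-difference (TD) fixed point [Parr et al., 2008; Sutton et al., 2008]. Wan et al. [2019] showed that this fails for action models. Planning with the best linear action model need not give the off-policy TD fixed point, whereas planning with the best non-linear model does. The latter is an unrestricted conditional expectation, with one entry for every feature vector and action. Their result leaves open whether a differently fitted linear model, or a slightly larger model, would do as well. We show that the required size is polynomial in the number of features, and we find the exponent for every discount factor and every number of actions.

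In previous work, the value equivalence principle described what a model must preserve [Grimm et al., 2020], and Arumugam and Van Roy [2022] measured this in bits through a rate-distortion function. The lower bounds closest to ours concern queries rather than storage. Zanette [2021] proved that batch policy evaluation can need exponentially many queries when action values are linear, using action sets that are infinite or grow with the dimension. Du et al. [2020] proved exponential lower bounds for values that are only approximately linear. Weisz et al. [2021] studied linear state values, with a lower bound that uses $\Theta(m)$ actions and an upper bound of order $m^{O(A)}$ for deterministic policies. Our lower bound holds for two actions, a fixed discount factor and exactly linear values, even if the model is built with full knowledge of the environment.

Our upper bound stores the model at a few feature vectors. Earlier planners of this kind need the convex hull of the stored vectors to contain all the others [Shariff and Szepesvári, 2020], or need new rollouts for each policy [Lattimore et al., 2020]. Ours needs neither.

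We consider value prediction only, and we study what a model must contain rather than how much data is needed to learn it. All proofs are in the supplementary materials.

## 2 Problem Setting

The environment is a finite Markov decision process with states $\mathcal S$, actions $\{0,\dots,A-1\}$ where $A\ge2$, rewards in $[-1,1]$, and discount factor $\gamma\in(0,1)$. A state $s$ has feature vector $\mathbf x(s)\in\mathbb R^m$, and several states may share one. A policy $\pi(a|\boldsymbol\phi)$ depends on the state only through its feature vector $\boldsymbol\phi$, and $v_\pi$ is its value function. Data come from a behavior policy $b$.

**Assumption 2.1.** *The policy $b$ gives every action positive probability and induces an ergodic Markov chain.*

Let $\eta$ be the stationary distribution of this chain and $\mu$ the corresponding distribution of feature vectors. We write $\|f\|_{p}=(\sum_s\eta(s)|f(s)|^p)^{1/p}$.

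**Assumption 2.2.** *The feature vectors span $\mathbb R^m$, and $|\mathcal S|\le2^m$.*

The bound on $|\mathcal S|$ serves only to let a state be named with $m$ bits.

The approximation error of a policy is
$$\varepsilon_\pi\doteq\min_{\mathbf w}\max_s|v_\pi(s)-\mathbf x(s)^\top\mathbf w|,$$
and we call $\pi$ *linear-valued* if $\varepsilon_\pi=0$. The best non-linear expectation model of Wan et al. [2019] is
$$\hat{\mathbf x}^*(\boldsymbol\phi,a)\doteq\mathbb E_b[\mathbf x_{t+1}\mid\mathbf x_t=\boldsymbol\phi,a_t=a],\qquad \hat r^*(\boldsymbol\phi,a)\doteq\mathbb E_b[R_{t+1}\mid\mathbf x_t=\boldsymbol\phi,a_t=a],$$
where expectations are taken in the stationary chain. If the off-policy TD fixed point $\mathbf w_{\rm env}$ of a linear-valued policy is unique, then it represents $v_\pi$ exactly.

Unless stated otherwise, asymptotic notation treats $A$ and $\gamma$ as fixed, and a tilde hides powers of $\log m$.

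## 3 Models and Their Size

To cover every parameterization at once, we describe a model by what it is used for. A *scheme* consists of a builder and a planner. Both know $\mathcal S,A,\gamma,\mathbf x,b$ and $\eta$ at no cost, so the planner can use $\mu$ for search control. The builder sees the complete dynamics and outputs a model. The planner sees the model and a complete description of a policy $\pi$, and outputs a function $\hat v$. Neither is limited in computation.

A scheme has *size* $N$ if its models are strings of $N$ bits. It is *$(C,\epsilon)$-accurate* if
$$\|\hat v-v_\pi\|_2\le C\varepsilon_\pi+\epsilon\tag{1}$$
for every policy, in every environment with $m$ features that satisfies Assumptions 2.1 and 2.2. Define
$$\alpha\doteq\frac{\log A}{\log(1/\gamma^2)}.$$

**Theorem 3.1 (Optimal Model Size).** *There is a constant $c_1$, depending on $A$ and $\gamma$, with the following property. If*

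1. *$b$ is the uniform policy,*
2. *$\epsilon=m^{-c}$ for a fixed $c\ge2\max\{1,1/\alpha\}$,*
3. *$c_1\log m\le C<\infty$,*

*then the smallest size of a $(C,\epsilon)$-accurate scheme is $\tilde\Theta\big(m^{1+\max\{1,\alpha\}}\big)$.*

The exponent equals 2 exactly when $\gamma^2A\le1$. With two actions, it is about $4.3$ for $\gamma=0.9$ and about $35.5$ for $\gamma=0.99$. The threshold $\gamma^2A=1$ also appears in open-loop planning, where it governs the dependence on accuracy [Bubeck and Munos, 2010].

## 4 Why Small Models Are Not Enough

Our hard environments hide an array of signs $\sigma$. For each entry there is a policy whose value at a fixed state has the sign of that entry. The features, the policies and $\eta$ do not depend on $\sigma$, so the model must contain the whole array.

Both constructions use the tree of action sequences of length at most $D$. Its root is $o$, and the child of $s$ under action $a$ is $sa$. The array has an entry $\sigma_{\ell j}$ for every leaf $\ell$ and every $j\in\{1,\dots,K\}$. There is also a sink $\bot$. At the sink, action 0 stays put, and every other action draws the next state from a restart distribution. The policies to be evaluated never restart, which leaves us free to choose this distribution so that $\eta$ does not depend on $\sigma$.

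### 4.1 An Illustrative Example

We begin with approximately linear values, adapting the tree with nearly orthogonal features of Du et al. [2020].

At an interior node $s$, action $a$ leads to $sa$. At a leaf $\ell$, action 0 leads to the sink, and any other action leads to a *probe* state $(j,\pm)$ with probability $(1\pm\sigma_{\ell j})/(2K)$. A probe leads to the sink. It pays 0 under action 0 and pays its own sign $\pm1$ under the other actions. All other rewards are zero.

Consider the policy that walks to a leaf $t$, takes action 1 at $t$ and at the probes $(j,\pm)$, and takes action 0 everywhere else. Its value at the depth-$i$ ancestor $t_i$ of $t$ is
$$\gamma^{D-i+1}\sigma_{tj}/K,\tag{2}$$
and its value is zero on the rest of the tree.

Nearly orthogonal features represent all these functions with relative error about $m^{-1/2}$. The value at the root stays above this error as long as $\gamma^D\gtrsim m^{-1/2}$. The tree can therefore have $A^D\approx m^\alpha$ leaves, each hiding $K\approx m$ bits.

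**Proposition 4.1.** *If*

1. *$b$ and $\epsilon$ are as in Theorem 3.1,*
2. *$1\le C\le(\log m)^{O(1)}$,*

*then every scheme that satisfies (1) for all deterministic policies has size $\tilde\Omega(m^{1+\max\{1,\alpha\}})$.*

### 4.2 Does Exact Linearity Help?

One might hope that the example depends on its approximation error, and that a small model suffices for linear-valued policies. We now remove the error at only a polylogarithmic cost.

Let $\lambda=1/(2D)$. We give each leaf $\ell$ a *gate* $g_\ell$ and probes $(\ell,a,j,\pm)$, where $a\in\{0,1\}$ and $j\le K$. The transitions are as follows. Rewards not shown are zero.

| State | Action $0$ | Action $a\ge1$ |
|---|---|---|
| interior node $s$ | $s0$ w.p. $1-\lambda$; $\bot$ w.p. $\lambda$ | $sa$ w.p. $1-\lambda$; $o$ w.p. $\lambda$ |
| leaf $\ell$ | $g_\ell$ | $o$ |
| gate $g_\ell$ | $\bot$ w.p. $\frac12$; $(\ell,0,j,\pm)$ w.p. $\frac{1\pm\sigma_{\ell j}}{4K}$ | $\ell$ w.p. $\frac12$; $(\ell,1,j,\pm)$ w.p. $\frac{1\pm\sigma_{\ell j}}{4K}$ |
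| probe | $\bot$, reward $-1$ | $\bot$, reward $+1$ |

The construction uses two ideas. First, we fix a linear function and then design a policy that has this function as its value. By randomizing between a leak to the sink and a leak to the root, the policy reproduces the small errors that the features make.

Second, a policy that randomizes at a gate would normally make its value depend on the signs hidden there. We choose the values of the probes so that the contributions of the two actions cancel at every gate except the target. The action probabilities at the gates form a matrix of rank $O(D)$, so the cancellation costs only $O(D)$ features for each $j$.

**Theorem 4.1 (Lower Bound for Linear Value Functions).** *There is a universal constant $c_0$ such that the following holds for all $A\ge2$, $\gamma\in(0,1)$ and $D\ge1$. If*

1. *$b$ is the uniform policy,*
2. *$m\ge c_0\gamma^{-4}D\ln A\cdot\min\{A^D,\ \gamma^{-2D-2}D^5\ln A\}$,*
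3. *a scheme guarantees $\|\hat v-v_\pi\|_2\le\gamma^{D+2}/(16m\sqrt D)$ for all linear-valued policies,*

*then its size is at least*
$$\frac{\gamma^4\,m\,A^D}{c_0D\ln A}.$$
*This remains true if condition 3 is required only for those policies whose TD fixed point is unique. If instead the model is a real vector that depends continuously on the dynamics, then conditions 1–3 imply the same bound on its dimension.*

The statement about TD fixed points limits how far Proposition 5.1 of Wan et al. [2019] can be improved: any model that reproduces $\mathbf w_{\rm env}$ for all target policies must be this large. When $\gamma^2A>1$ and $m$ is large, no continuous fitting rule and no planner can make a linear action model sufficient. More generally, a polynomial model of degree $d$ has $O(m^{d+1})$ parameters, so it needs $d\ge\alpha$.

The theorem also allows the horizon to grow. With two actions and $1/(1-\gamma)\ge m^{1/6}$, condition 2 holds for some $D=\Theta(m^{1/6})$. Accuracy $m^{-2}$ then requires $2^{\Omega(m^{1/6})}$ bits.

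## 5 Planning with a Model of Optimal Size

The matching upper bound stores the best non-linear model on a small set $\mathcal F$ of feature vectors. Define
$$\mathbf g_\pi(\boldsymbol\phi)\doteq\boldsymbol\phi-\gamma\sum_a\pi(a|\boldsymbol\phi)\hat{\mathbf x}^*(\boldsymbol\phi,a).$$
Changing the weights by $\mathbf u$ changes the Bellman error at $\boldsymbol\phi$ by $-\mathbf g_\pi(\boldsymbol\phi)^\top\mathbf u$. We need one set $\mathcal F$ on which every change is visible under every policy.

Suppose that the importance sampling ratios $\pi/b$ are at most $\kappa$. A discounted backup then expands the norm $\|\cdot\|_p$ by at most $\gamma\kappa^{1/p}$. The usual analysis of TD takes $p=2$ and requires $\gamma^2\kappa<1$. We instead raise $p$ until the factor is below one. An $m$-dimensional subspace of $L_p$ is preserved by about $m^{p/2}$ points [Bourgain et al., 1989; Cohen and Peng, 2015]. For $\kappa=A$ the critical value of $p$ is $2\alpha$, which explains the exponent.

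**Proposition 5.1.** *If*

1. *Assumptions 2.1 and 2.2 hold,*
2. *$p\ge2$, $\kappa\ge1$ and $\beta\doteq\gamma\kappa^{1/p}<1$,*

*then there is a set $\mathcal F$ of at most $c_2N_0\ln N_0$ feature vectors, where $c_2$ is universal and*
$$N_0=\frac{p^2A^3m^{p/2}\ln^2(2m)}{(1-\beta)^2},$$
*such that for every $\mathbf u\in\mathbb R^m$ and every policy with $\pi\le\kappa b$,*
$$\|\mathbf x^\top\mathbf u\|_p\le\frac3{1-\beta}\max_{\boldsymbol\phi\in\mathcal F}|\mathbf g_\pi(\boldsymbol\phi)^\top\mathbf u|.\tag{3}$$

To store the model with finite precision, we use as a basis $m$ feature vectors whose determinant is largest in absolute value. By Cramer's rule, all feature vectors then lie in $[-1,1]^m$. Each weight becomes the estimated value of a state. The planner minimizes the largest Bellman error by linear programming, as in Guestrin et al. [2001], but only over $\mathcal F$.

---

**Algorithm 1** Planning with a Stored Set

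**Input:** a policy $\pi$, the set $\mathcal F$, and values $\hat{\mathbf x}(\boldsymbol\phi,a),\hat r(\boldsymbol\phi,a)$ for all $\boldsymbol\phi\in\mathcal F$ and all $a$

**Output:** $\hat{\mathbf w}$

1. For $\boldsymbol\phi\in\mathcal F$, let $\Delta(\boldsymbol\phi,\mathbf w)=\sum_a\pi(a|\boldsymbol\phi)\big[\hat r(\boldsymbol\phi,a)+\gamma\hat{\mathbf x}(\boldsymbol\phi,a)^\top\mathbf w\big]-\boldsymbol\phi^\top\mathbf w$.
2. Return a minimizer $\hat{\mathbf w}$ of $\max_{\boldsymbol\phi\in\mathcal F}|\Delta(\boldsymbol\phi,\mathbf w)|$ subject to $\max_i|w_i|\le2/(1-\gamma)$.

---

**Theorem 5.1 (Accuracy of Algorithm 1).** *If*

1. *the conditions of Proposition 5.1 hold and $\mathcal F$ is the set it provides,*
2. *every stored number is within $\epsilon_0$ of the corresponding entry of $\hat{\mathbf x}^*$ or $\hat r^*$,*

*then for every policy with $\pi\le\kappa b$,*
$$\|\mathbf x^\top\hat{\mathbf w}-v_\pi\|_p\le\frac{13\,\varepsilon_\pi}{1-\beta}+\frac{18\,m\,\epsilon_0}{(1-\beta)(1-\gamma)}.$$

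For uniform $b$, the choice $\kappa=A$ covers all policies, and any fixed $p\ge2$ with $p>2\alpha$ gives a constant approximation factor. The theorem does not assume that the TD fixed point exists. That fixed point, which is the limit of the Gradient Dyna algorithm of Wan et al. [2019], can have arbitrarily large error off-policy [Kolter, 2011].

The number of stored vectors cannot be reduced by using exact arithmetic. In the environment of Section 4.2, the stored Bellman equations determine all linear value functions only if $\mathcal F$ contains every gate (see the end of the proof of Theorem 4.1).

## 6 Conclusion

We determined, up to logarithmic factors, how large a model must be to evaluate every policy whose value function is linear. The answer is $m^2$ when $\gamma^2A\le1$ and $m^{1+\log A/\log(1/\gamma^2)}$ otherwise. An expectation model attains this size, and no other kind of model is substantially smaller in the worst case.

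The matching bounds are for uniform behavior and inverse-polynomial accuracy, and the hidden logarithmic factors are large when $\gamma$ is close to one. We leave open the optimal size at constant accuracy and the amount of experience needed to learn a model of optimal size.

# Supplementary Materials

## 1 Tools for the Lower Bounds

In both constructions we allow $\sigma$ to range over the cube $[-1,1]^{KA^D}$. We also add $m$ *idle* states, which lead to the sink with reward zero under every action. There are then at least $m$ states, so any collection of at most $m$ functions on $\mathcal S$ lies in an $m$-dimensional space of functions. We take a basis of such a space as the features. We always include one injective function in the collection, so that every policy on states is a policy on feature vectors.

**Lemma S.1.** *For $n\ge2$ and $0<\delta\le1$, there are $n$ unit vectors whose pairwise inner products are at most $\delta$ in absolute value, in dimension*
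$$k(n,\delta)\doteq\min\{n,\lceil4\delta^{-2}\ln n\rceil\}.$$

**Proof.** In dimension $n$, take an orthonormal basis. In dimension $k\ge4\delta^{-2}\ln n$, take independent uniform vectors in $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-k\delta^2/2}\le2/n^2$. There are fewer than $n^2/2$ pairs. **Q.E.D.**

**Lemma S.2.** *In either construction there is a non-empty open set of distributions $\eta$, each with $\eta(o)>1/(64D)$, that have the following property. The restart distribution can be chosen continuously in $\sigma$ so that, for every $\sigma$, the uniform policy is ergodic with stationary distribution $\eta$.*

**Proof.** Let $Q_\sigma$ be the transition matrix of the uniform policy restricted to the states other than $\bot$, and let $\eta'$ be the restriction of $\eta$ to these states. Consider the positive distributions that satisfy
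$$\eta(\bot)>\tfrac23,\qquad\eta(o)>\tfrac1{64D},\qquad\eta'-\eta'Q_\sigma>0\ \text{ entrywise for all }\sigma.$$
They form an open set, because the cube is compact.

Given such an $\eta$, let a restart move to $s\ne\bot$ with probability
$$\frac{(\eta'-\eta'Q_\sigma)(s)}{(1-1/A)\,\eta(\bot)},$$
and stay at $\bot$ otherwise. The numerators sum to less than $1/3$ and the denominator exceeds $1/3$, so this defines a distribution. The stationarity equation holds at every $s\neq\bot$, and hence also at $\bot$. The sink has a self-loop, reaches every state, and is reached from every state. The chain is therefore ergodic.

It remains to show that the set is non-empty. Obtain $\bar Q$ from $Q_0$ by doubling the probabilities of moves into probes. Then $Q_\sigma\le\bar Q$. Also $\bar Q^i\le2Q_0^i$, since probes lead to the sink. For $\xi\ge0$, define the row vector
$$y_\xi=(\mathbf 1_o+\xi\mathbf 1)\sum_{i\ge0}\bar Q^i.$$
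It satisfies $y_\xi-y_\xi Q_\sigma\ge\xi\mathbf 1$.

At $\sigma=0$, the expected time to go from the root to the root or the sink is at most $D+5\le6D$. Indeed, such an excursion visits at most $D$ interior nodes and one probe, and in expectation it makes at most two visits to leaves and two to gates. Splitting a trajectory into excursions shows that the total mass of $y_0$ is at most $12D\,y_0(o)$. Now take a small $\xi>0$, rescale $y_\xi$ to total mass $1/4$, and give the sink mass $3/4$. All three conditions hold. **Q.E.D.**

## 2 Proofs

**Proof of Proposition 4.1**

Let $K=\lfloor m/4\rfloor$ and $\delta=(1-\gamma)\gamma^{D+1}/(16C\sqrt D)$. Choose the largest $D$ such that $k(2A^D,\delta)\le m/2-1$. Then $A^D\le m$ or $\gamma^{-2D}\le m$. Since $A^D=(\gamma^{-2D})^\alpha$,
$$D=O(\log m),\qquad\gamma^D\ge m^{-\max\{1,1/\alpha\}/2}.\tag{4}$$
Maximality of $D$ gives both $A^D=\tilde\Omega(m)$ and $\gamma^{-2D}=\tilde\Omega(m)$, so
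$$A^D=\tilde\Omega\big(m^{\max\{1,\alpha\}}\big).\tag{5}$$

The tree has at most $2A^D$ nodes. Assign them vectors $\mathbf z_s$ from Lemma S.1. Let the features span the coordinates of $\mathbf z_s$ (extended by zero outside the tree), the $2K$ indicators of the probes, and an injective function. Fix $\eta$ from Lemma S.2. Both assumptions hold for large $m$.

For the policy with values (2), the function $\sum_iv_\pi(t_i)\,\mathbf z_s^\top\mathbf z_{t_i}$ approximates $v_\pi$ on the tree within $\delta/(K(1-\gamma))$. The values of the other states are represented exactly. Hence
$$C\varepsilon_\pi\le\frac{\gamma^{D+1}}{16K\sqrt D}.$$
By (4), $\epsilon$ satisfies the same bound for large $m$. Since $\eta(o)>1/(64D)$, inequality (1) gives $|\hat v(o)-v_\pi(o)|<\gamma^{D+1}/K$.

For an array of signs, $\hat v(o)$ therefore has the sign $\sigma_{tj}$. The model is the only input of the planner that depends on $\sigma$, so different arrays need different models. The size is at least $KA^D$, and (5) completes the proof. **Q.E.D.**

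**Proof of Theorem 4.1**

*Step 1: a function on the tree.* Set
$$\tau=\frac{\gamma\lambda}4,\qquad B=\frac{\gamma\lambda}{2(1-\gamma+\gamma\lambda)},\qquad\Lambda=\frac{1+\lambda}{\gamma(1-\lambda)},\qquad\delta=\frac{\gamma^{D+1}}{48D^2}.$$
These satisfy
$$\gamma(1-\lambda)B=B-2\tau,\qquad2\tau\le B\le\tfrac12,\qquad1\le\Lambda^D\le3\gamma^{-D}.\tag{6}$$
The last bound holds because $\frac1{2\lambda}\ln\frac{1+\lambda}{1-\lambda}$ is increasing in $\lambda$ and equals $\ln3$ at $\lambda=1/2$.

Assign the tree nodes vectors $\mathbf z_s$ from Lemma S.1, in dimension $k=k(2A^D,\delta)$. For a leaf $t$ with path $o=t_0,t_1,\dots,t_D=t$, define
$$f_t(s)=B+\sum_{i=0}^D\Lambda^i\,\mathbf z_s^\top\mathbf z_{t_i}.$$
Since $\delta\sum_i\Lambda^i\le6D\gamma^{-D}\delta=\tau$,
$$|f_t(t_i)-B-\Lambda^i|\le\tau,\qquad|f_t(s)-B|\le\tau\quad\text{for $s$ off the path}.\tag{7}$$
In particular, $f_t$ is positive on the tree, $f_t(o)\ge1$, and $f_t(t)\le4\gamma^{-D}$.

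*Step 2: gates and probes.* Let $L=2/\gamma^2$. Assign the leaves a second family of unit vectors $\mathbf y_\ell$, with inner products at most $1/(2L)$ in absolute value, in dimension $q-1=k(A^D,\gamma^2/4)$. Then $2\le q\le67\gamma^{-4}D\ln A$. Define
$$\theta(\ell,t)=\tfrac12+\big(L-\tfrac12\big)\mathbf y_\ell^\top\mathbf y_t.$$
We have $\theta(t,t)=L$, and $\theta(\ell,t)\in[0,1]$ for $\ell\ne t$. Extend $f_t$ to the gates by
$$f_t(g_\ell)=\tfrac\gamma2\,\theta(\ell,t)f_t(\ell),$$
and let it vanish on the probes, the idle states and the sink.

For $j\le K$, define $h_{tj}$ on the probes by
$$h_{tj}(\ell,a,j',\pm)=\pm\,\mathbb I(j'=j)\,\frac{\theta(\ell,t)-a}L,$$
and let it vanish elsewhere. Its values lie in $[-1,1]$.

*Step 3: the features.* On the tree, every $f_t$ is a combination of the constant function and the $k$ coordinates of $\mathbf z_s$. On the gates, it is a combination of the $q(k+1)$ coordinates of $(1,\mathbf y_\ell)\otimes(1,\mathbf z_\ell)$. For each $j$, every $h_{tj}$ is a combination of the $q$ coordinates of $\pm\mathbb I(j'=j)\,(\frac12-a,\mathbf y_\ell)$. We extend each of these functions by zero and add an injective function. This gives
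$$(q+1)(k+1)+qK+1$$
functions, none of which depends on $\sigma$.

Up to a universal constant, $k$ is at most $\min\{A^D,\gamma^{-2D-2}D^5\ln A\}$. For large enough $c_0$, condition 2 therefore gives $(q+1)(k+1)+1\le m/2$. Choose $K=\lfloor m/(2q)\rfloor$, so that
$$\frac m{4q}\le K\le\frac m4.\tag{8}$$
Then $m$ features span all the functions $f_t$ and $h_{tj}$. Condition 2 also gives $|\mathcal S|\le3mA^D\le2^m$.

*Step 4: the policy on the tree.* Fix $t$ and a tree node $s$, and let $U(a)=\gamma\,\mathbb E[f_t(s')\mid s,a]$. This does not depend on $\sigma$. We claim that $f_t(s)$ lies between the smallest and the largest $U(a)$. We check four cases, using (6), (7) and $\gamma\lambda=4\tau$.

(i) Suppose $s$ is an interior node off the path. Its children are also off the path, so
$$U(0)\le\gamma(1-\lambda)B+\tau=B-\tau\le f_t(s),$$
$$U(1)\ge\gamma(1-\lambda)B+\gamma\lambda-\tau=B+\tau\ge f_t(s).$$

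(ii) Suppose $s=t_i$ with $i<D$. The action $a$ that points to $t_{i+1}$ has
$$U(a)\ge\gamma(1-\lambda)(B+\Lambda^{i+1})-\tau=B+(1+\lambda)\Lambda^i-3\tau\ge B+\Lambda^i+\tau\ge f_t(s).$$
Any other action $a'$ has $U(a')\le B+\lambda+\tau\le B+1-\tau\le f_t(s)$.

(iii) Suppose $s$ is a leaf other than $t$. Then $U(0)=\frac{\gamma^2}2\theta(s,t)f_t(s)\le f_t(s)$, and
$$U(1)=\gamma f_t(o)\ge\gamma(1-\lambda)B+\gamma\lambda-\tau=B+\tau\ge f_t(s).$$

(iv) Suppose $s=t$. Then $U(0)=\frac{\gamma^2}2Lf_t(t)=f_t(t)$.

Thus at every tree node there is a distribution $\pi_t(\cdot|s)$, independent of $\sigma$, such that
$$f_t(s)=\gamma\sum_a\pi_t(a|s)\,\mathbb E[f_t(s')\mid s,a].\tag{9}$$

*Step 5: the value functions.* Define the policy $\pi_{tj}$ as follows.

- On the tree, it follows $\pi_t$.
- At a gate $g_\ell$ with $\ell\ne t$, it takes action 1 with probability $\theta(\ell,t)$ and action 0 otherwise.
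- At a probe $s$, it takes action 1 with probability $(1+h_{tj}(s))/2$ and action 0 otherwise.
- At $g_t$, the idle states and the sink, it takes action 0.

This policy does not depend on $\sigma$. We claim that
$$v_{\pi_{tj}}=\frac{\gamma^2\sigma_{tj}}{2Kf_t(t)}\,f_t+h_{tj}.\tag{10}$$

It suffices to check that the right side satisfies the Bellman equation. At the sink and the idle states, both sides of that equation are zero. At a probe, the expected reward is $h_{tj}$ and the next state is the sink. At a tree node the equation follows from (9), because $h_{tj}$ vanishes at the node and at all its successors.

At a gate $g_\ell$, for $a\in\{0,1\}$,
$$\gamma\,\mathbb E[f_t(s')\mid g_\ell,a]=\frac{\gamma a}2f_t(\ell),\qquad\gamma\,\mathbb E[h_{tj}(s')\mid g_\ell,a]=\frac{\gamma\sigma_{\ell j}}{2KL}\big(\theta(\ell,t)-a\big).$$
If $\ell\ne t$, the action has mean $\theta(\ell,t)$. The first expression then averages to $f_t(g_\ell)$ and the second averages to zero, as required. If $\ell=t$, the action is 0, and the two expressions equal $0$ and $\gamma\sigma_{tj}/(2K)$. Since $f_t(g_t)=f_t(t)/\gamma$, the right side of (10) at $g_t$ also equals $\gamma\sigma_{tj}/(2K)$. This proves (10).

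Every $\pi_{tj}$ is therefore linear-valued for every $\sigma$. Moreover,
$$v_{\pi_{tj}}(o)=c_t\sigma_{tj},\qquad\text{where }c_t=\frac{\gamma^2f_t(o)}{2Kf_t(t)}\ge\frac{\gamma^{D+2}}{8K}\ge\frac{\gamma^{D+2}}{2m}.\tag{11}$$

*Step 6: unique TD fixed points.* Let $X$ be the matrix whose rows are the feature vectors. Fix an array of signs and a policy $\pi_{tj}$, with transition matrix $P$. The policy never restarts, so $P$ does not depend on $\eta$. The TD fixed point is unique if
$$\det\big(X^\top\operatorname{diag}(\eta)(I-\gamma P)X\big)\ne0.$$

This determinant is a polynomial in $\eta$, and it is not identically zero on the simplex. To see this, let $d$ be the normalized discounted occupancy of $P$ from a uniform start. It is positive and satisfies $dP\le d/\gamma$. By Jensen's inequality, $P$ has norm at most $\gamma^{-1/2}$ on $L_2(d)$. Hence for $f\neq0$,
$$f^\top\operatorname{diag}(d)(I-\gamma P)f\ge(1-\sqrt\gamma)\sum_sd(s)f(s)^2>0,$$
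so the determinant is non-zero at $d$.

There are finitely many arrays of signs and policies $\pi_{tj}$. The open set of Lemma S.2 therefore contains an $\eta$ at which none of these determinants vanishes. Fix this $\eta$.

*Step 7: counting.* Condition 3 and $\eta(o)>1/(64D)$ give $|\hat v(o)-v_{\pi_{tj}}(o)|<\gamma^{D+2}/(2m)$. By (11), $\hat v(o)$ has the sign of $\sigma_{tj}$ whenever $|\sigma_{tj}|=1$. The model is the only input of the planner that depends on $\sigma$. The $2^{KA^D}$ arrays of signs thus need different models, and by (8) the size is at least
$$KA^D\ge\frac{\gamma^4mA^D}{268\,D\ln A}.$$
This argument uses only policies whose TD fixed point is unique.

Suppose instead that the model is a continuous function of the dynamics with fewer than $KA^D$ real coordinates. The Borsuk–Ulam theorem states that a continuous map from the boundary of $[-1,1]^n$ to $\mathbb R^{n-1}$ takes the same value at some pair of opposite points. Hence some $\sigma$ and $-\sigma$ on the boundary of the cube have the same model. Some entry satisfies $|\sigma_{tj}|=1$, so the planner's output for $\pi_{tj}$ must be both positive and negative at the root. This is a contradiction. **Q.E.D.**

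Steps 4 and 5 also show that $f_t=\gamma Pf_t$ at every state except $g_t$. Adding a multiple of $f_t$ to the value estimate therefore changes the Bellman error only at $g_t$. This proves the remark at the end of Section 5.

**Proof of Proposition 5.1**

Steps 1 and 2 follow the known sampling argument for subspaces of $L_p$ [Bourgain et al., 1989; Guédon and Rudelson, 2007]. We include them because we need one sample that serves several subspaces, with explicit dependence on $p$. Below, $c$ denotes universal constants and $|\cdot|$ is the Euclidean norm. We use three published results.

- *Lewis's theorem* [Lewis, 1978]. If finitely many vectors $\mathbf a_i$ span $\mathbb R^r$, then there are an invertible matrix $T$, weights $\psi_i\ge0$ and unit vectors $\mathbf e_i$ such that $T\mathbf a_i=\psi_i^{1/p}\mathbf e_i$ and $\sum_i\psi_i\mathbf e_i\mathbf e_i^\top=I$. In particular, $\sum_i\psi_i=r$.
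- *Dudley's inequality* [Ledoux and Talagrand, 1991]. For $0\in V\subset\mathbb R^N$ and independent uniform signs $\varsigma_i$, we have $\mathbb E\sup_{v\in V}|\sum_i\varsigma_iv_i|\le c\int_0^\infty\sqrt{\ln\mathcal N(V,t)}\,dt$. Here $\mathcal N(V,t)$ is the Euclidean covering number.
- *The dual Sudakov inequality* [Ledoux and Talagrand, 1991]. For any seminorm $\|\cdot\|$, the Euclidean unit ball is covered by $\exp(c(\mathbb E\|G\|/t)^2)$ balls of radius $t$, where $G$ is a standard Gaussian vector.

*Step 1: the sample.* Consider the $A+1$ vector-valued functions
$$F_*(\boldsymbol\phi)=\boldsymbol\phi,\qquad F_a(\boldsymbol\phi)=b(a|\boldsymbol\phi)^{1/p}\,\hat{\mathbf x}^*(\boldsymbol\phi,a).$$
For each such $F$, let $M_F(\mathbf u)=\sum_{\boldsymbol\phi}\mu(\boldsymbol\phi)|F(\boldsymbol\phi)^\top\mathbf u|^p$. A function that vanishes identically needs no treatment in Steps 1 and 2.

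Apply Lewis's theorem to the vectors $\mu(\boldsymbol\phi)^{1/p}F(\boldsymbol\phi)$ within their span, which has dimension $r_F\le m$. We obtain weights $\psi_F$, unit vectors $\mathbf e_F$ and a linear map $\mathbf u\mapsto\tilde{\mathbf u}$ such that
$$\mu(\boldsymbol\phi)^{1/p}F(\boldsymbol\phi)^\top\mathbf u=\psi_F(\boldsymbol\phi)^{1/p}\,\mathbf e_F(\boldsymbol\phi)^\top\tilde{\mathbf u}.$$
Hölder's inequality gives
$$|\tilde{\mathbf u}|^2=\sum_{\boldsymbol\phi}\psi_F(\boldsymbol\phi)\big(\mathbf e_F(\boldsymbol\phi)^\top\tilde{\mathbf u}\big)^2\le m^{1-2/p}M_F(\mathbf u)^{2/p}.\tag{12}$$

Let $\nu$ be the mixture that gives weight $1/2$ to $\mu$ and divides the rest equally among the distributions $\psi_F/r_F$. Then $\nu\ge\mu/2$ and $\nu\ge\psi_F/(3Am)$. Draw $\boldsymbol\phi_1,\dots,\boldsymbol\phi_N$ independently from $\nu$, and set $\omega_i=\mu(\boldsymbol\phi_i)/(N\nu(\boldsymbol\phi_i))$. Note that $\sum_i\omega_i\le2$.

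*Step 2: uniform concentration.* Fix $F$, and let $Y_i=(\psi_F(\boldsymbol\phi_i)/\nu(\boldsymbol\phi_i))^{1/p}\,\mathbf e_F(\boldsymbol\phi_i)$. The quantity
$$\hat M_F(\mathbf u)\doteq\sum_i\omega_i|F(\boldsymbol\phi_i)^\top\mathbf u|^p=\frac1N\sum_i|Y_i^\top\tilde{\mathbf u}|^p$$
has mean $M_F(\mathbf u)$. Let $W=\{\tilde{\mathbf u}:M_F(\mathbf u)\le1\}$, and let $Z$ be the supremum of $|\hat M_F(\mathbf u)-M_F(\mathbf u)|$ over $M_F(\mathbf u)\le1$. By (12), every $\mathbf z\in W$ satisfies
$$|Y_i|\,|\mathbf z|\le R\doteq(3A)^{1/p}\sqrt m.$$

Write $\|\mathbf z\|_Y=\max_i|Y_i^\top\mathbf z|$. For $\mathbf z,\mathbf z'\in W$, the mean value theorem gives
$$\sum_i\big(|Y_i^\top\mathbf z|^p-|Y_i^\top\mathbf z'|^p\big)^2\le p^2\|\mathbf z-\mathbf z'\|_Y^2\sum_i\big(|Y_i^\top\mathbf z|^{2p-2}+|Y_i^\top\mathbf z'|^{2p-2}\big),$$
and the last sum is at most $2R^{p-2}N(1+Z)$.

For $t\le R$, the logarithm of the covering number of $W$ in $\|\cdot\|_Y$ is at most
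$$\min\{m\ln(3R/t),\ cR^2\ln(2N)/t^2\}.$$
The first bound is the volume bound. The second follows from the dual Sudakov inequality and $\mathbb E\|G\|_Y\le\max_i|Y_i|\sqrt{2\ln(2N)}$. We use the first for $t\le R/m$ and the second for larger $t$. The entropy integral in $\|\cdot\|_Y$ is then at most $cR\ln(2m)\sqrt{\ln(2N)}$.

By symmetrization, $\mathbb EZ\le\frac2N\mathbb E\sup_{\mathbf z\in W}\big|\sum_i\varsigma_i|Y_i^\top\mathbf z|^p\big|$. Applying Dudley's inequality conditionally on the sample, and then Jensen's inequality, we obtain
$$\mathbb EZ\le\xi\sqrt{1+\mathbb EZ},\qquad\xi=c\,p\,R^{p/2}\ln(2m)\sqrt{\ln(2N)/N}.$$
If $\xi\le1$, this implies $\mathbb EZ\le2\xi$.

Let $\tau=(1-\beta)/4$. Since $R^p=3Am^{p/2}$, some $N\le c_2N_0\ln N_0$ gives $\xi\le\tau/(4A)$. By Markov's inequality, the probability that $Z>\tau$ for at least one $F$ is at most $(A+1)/(2A)<1$. We can therefore fix a sample for which
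$$(1-\tau)M_F(\mathbf u)\le\hat M_F(\mathbf u)\le(1+\tau)M_F(\mathbf u)\qquad\text{for all $F$ and all }\mathbf u.\tag{13}$$
Let $\mathcal F$ be the set of sampled feature vectors.

*Step 3: all policies at once.* Fix $\mathbf u$, and let $n=\|\mathbf x^\top\mathbf u\|_p$, so that $M_{F_*}(\mathbf u)=n^p$. Jensen's inequality and stationarity give
$$\sum_aM_{F_a}(\mathbf u)\le\mathbb E_b|\mathbf x_{t+1}^\top\mathbf u|^p=n^p.$$
If $\pi\le\kappa b$, then Jensen's inequality and (13) give
$$\sum_i\omega_i\Big|\sum_a\pi(a|\boldsymbol\phi_i)\,\hat{\mathbf x}^*(\boldsymbol\phi_i,a)^\top\mathbf u\Big|^p\le\kappa\sum_a\hat M_{F_a}(\mathbf u)\le\kappa(1+\tau)n^p.$$
By the triangle inequality and (13) for $F_*$,
$$\Big(\sum_i\omega_i|\mathbf g_\pi(\boldsymbol\phi_i)^\top\mathbf u|^p\Big)^{1/p}\ge(1-\tau)n-\beta(1+\tau)n\ge\frac{1-\beta}2\,n.$$
The left side is at most $2^{1/p}\max_{\mathcal F}|\mathbf g_\pi^\top\mathbf u|$. Since $2\cdot2^{1/p}\le3$, inequality (3) follows. **Q.E.D.**

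**Proof of Theorem 5.1**

Let $\mathbf w^\circ$ attain $\varepsilon_\pi$. Each of its weights is within $\varepsilon_\pi\le1/(1-\gamma)$ of the value of a state, so $\mathbf w^\circ$ is feasible in Algorithm 1. Let $\Delta^*$ be defined like $\Delta$, but with $\hat{\mathbf x}^*$ and $\hat r^*$. For all feasible weights,
$$|\Delta-\Delta^*|\le\epsilon_1\doteq\frac{3m\epsilon_0}{1-\gamma}.$$

The Bellman error of $\mathbf x^\top\mathbf w^\circ$ under $\pi$ is at most $2\varepsilon_\pi$ in absolute value at every state. Both $b$ and $\pi$ depend only on the feature vector. Hence $\Delta^*(\boldsymbol\phi,\mathbf w^\circ)$ is the average of these errors over the states with feature vector $\boldsymbol\phi$, with weights $\eta(s)/\mu(\boldsymbol\phi)$. This gives $|\Delta^*(\boldsymbol\phi,\mathbf w^\circ)|\le2\varepsilon_\pi$.

Optimality of $\hat{\mathbf w}$ now gives $|\Delta^*(\boldsymbol\phi,\hat{\mathbf w})|\le2\varepsilon_\pi+2\epsilon_1$ on $\mathcal F$. Subtracting,
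$$\max_{\boldsymbol\phi\in\mathcal F}|\mathbf g_\pi(\boldsymbol\phi)^\top(\hat{\mathbf w}-\mathbf w^\circ)|\le4\varepsilon_\pi+2\epsilon_1.$$
By (3) and the triangle inequality,
$$\|\mathbf x^\top\hat{\mathbf w}-v_\pi\|_p\le\varepsilon_\pi+\frac{12\varepsilon_\pi+6\epsilon_1}{1-\beta},$$
which implies the stated bound. **Q.E.D.**

**Proof of Theorem 3.1**

For the lower bound, take the largest $D$ that satisfies condition 2 of Theorem 4.1. Then $A^D\le m$ or $\gamma^{-2D}\le m$, so (4) holds. Maximality gives $A^D=\Omega(m/\log m)$ and $\gamma^{-2D}=\Omega(m/\log^6m)$, so (5) holds. By (4), $\epsilon\le\gamma^{D+2}/(16m\sqrt D)$ for large $m$. A $(C,\epsilon)$-accurate scheme therefore satisfies condition 3, whatever the value of $C$. Theorem 4.1 gives size $\tilde\Omega(m^{1+\max\{1,\alpha\}})$.

For the upper bound, take $\kappa=A$ and $p=2\max\{1,\alpha\}+1/\ln m$. Then
$$m^{p/2}=\sqrt e\,m^{\max\{1,\alpha\}},\qquad\beta=\gamma^{1-2\alpha/p}\le\gamma^{1/(p\ln m)},$$
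so $1/(1-\beta)=O(\log m)$. Proposition 5.1 gives $|\mathcal F|=O(m^{\max\{1,\alpha\}}\log^5m)$.

Set $\epsilon_0=(1-\beta)(1-\gamma)\epsilon/(18m)$. Each element of $\mathcal F$ is named with $m$ bits. Its $A(m+1)$ model entries lie in $[-1,1]$, and each is stored within $\epsilon_0$ using $O(\log m)$ bits. The total size is $O(m^{1+\max\{1,\alpha\}}\log^6m)$. By Theorem 5.1 and $\|\cdot\|_2\le\|\cdot\|_p$, this scheme is $(13/(1-\beta),\epsilon)$-accurate, and $13/(1-\beta)\le c_1\log m$ for a suitable $c_1$. **Q.E.D.**
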